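# Projection-Free Online Optimization with Stochastic Gradient: One Short Proof for Convexity and Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners often work with constraint sets that are expensive to project onto and with gradients that can only be sampled. The Meta-Frank-Wolfe algorithm of Chen, Harshaw, Hassani, and Karbasi (2018) handles both difficulties. It attains $O(\sqrt T)$ regret for smooth convex functions and $O(\sqrt T)$ $(1-1/e)$-regret for smooth monotone DR-submodular functions. Its analysis consists of a variance reduction theorem and a separate recursion for each function class. We give one short proof for both classes, using a triangle-inequality induction, a derivative along the path of the iterates, and a conditional expectation. The algorithm and its parameters are unchanged, and our bounds imply the original ones term by term.

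## 1. Introduction

In online optimization, a learner commits to a decision before seeing the objective that will score it. At large scale, two operations tend to dominate the cost of a round: projecting onto the constraint set and evaluating a gradient. Frank-Wolfe methods replace the first by linear optimization, and sampling makes the second cheap.

Chen et al. (2018a) showed that both savings are compatible with $O(\sqrt T)$ adversarial regret. Their main theorem (Theorem 1 there) covers convex minimization and, with ratio $1-1/e$, monotone DR-submodular maximization. Their algorithm builds each decision from $K$ Frank-Wolfe steps. The direction of each step comes from an online linear optimization oracle, which is trained on a moving average of sampled gradients.

The original proof first bounds the mean squared error of this average. Then, for each function class, it applies the quadratic smoothness bound, introduces the squared error through Young's inequality, tunes the resulting parameter, and unrolls a recursion.

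Two observations let us skip these steps. First, all $K$ directions of a round are chosen before any gradient of that round is sampled. Hence only the *conditional mean* of the moving average matters, and this mean obeys a recursion with no noise in it. Second, that mean is close to the gradient on the *entire segment* between consecutive iterates. Hence we can integrate exactly along the segments, and no discretization term arises.

**Our contributions.**

- We give a self-contained proof of the main theorem of Chen et al. (2018a), for their algorithm and every $K\ge1$. The whole proof is in Appendices A and B, and the two function classes share all but a few lines.
- Our bounds are somewhat stronger. The additive $LD^2$ terms disappear, and the noise enters only through the regret of the linear oracles.
- As a supplement, we show that the original bounds also hold when the functions are chosen adaptively.

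## 2. Related Work

The method of Frank & Wolfe (1956) was brought to online learning by Hazan & Kale (2012). Assigning one online learner to each step of an offline algorithm is the meta-action idea of Streeter & Golovin (2008). Chen et al. (2018b) applied it to DR-submodular functions with exact gradients, and Chen et al. (2018a) added the gradient averaging of Mokhtari et al. (2018). Several later variants keep the averaging and analyze it through its variance (Zhang et al., 2019; Thang & Srivastav, 2021).

The simplest related analyses we know are those of Mualem & Feldman (2023), for non-monotone functions, and Pedramfar et al. (2024), who also cover monotone ones. They remove the averaging and pass unbiased samples directly to the oracles, which also reduces the required $K$. The idea of eliminating the noise by a conditional expectation comes from this line of work. Those results concern different algorithms and do not yield the theorem considered here, in which the feedback is biased and convex losses are included. Section 4.1 shows that our proof also covers the monotone algorithm without averaging, and then needs no lemma. Aggarwal (2026, Proposition 5.6) analyzes a blocked convex variant with exact gradients.

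Our integrating factors are the familiar ones for continuous greedy (Calinescu et al., 2011; Du, 2022) and for the Frank-Wolfe flow (Jaćimović & Geary, 1999; Chen, Lee & Sun, 2021). In those works the flow is an idealization of the discrete method. We apply the factors to a path through the actual iterates. In the convex case, the resulting inequality is a continuous form of the anytime online-to-batch conversion of Cutkosky (2019).

Separating a momentum vector into a noiseless average and a noise term is standard (Cutkosky & Mehta, 2020; Liu et al., 2020). Our Lemma 1 is a noiseless counterpart of the lemma of Mokhtari et al. (2018), extended to whole segments. Our contribution is to combine these ideas so that this one estimate accounts for both the averaging error and the discretization error.

Chen et al. (2018a) also state a second theorem, on a different algorithm for i.i.d. functions. We do not treat it here. See Pedramfar et al. (2023, Appendix B) for an error in its submodular part.

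## 3. Preliminaries

Let $\mathcal K\subset\mathbb R^n$ be the constraint set. In the *convex case*, the functions $f_1,\dots,f_T$ are convex and differentiable on $\mathcal K$. In the *DR-submodular case*, they are nonnegative and differentiable on a box $\mathcal X=\prod_i[0,a_i]\supseteq\mathcal K$, and each satisfies
$$f(\mathbf x)\le f(\mathbf y)\quad\text{and}\quad\nabla f(\mathbf x)\ge\nabla f(\mathbf y)\qquad\text{whenever }\mathbf x\le\mathbf y .$$
Vectors are compared coordinatewise, and $\vee$ denotes the coordinatewise maximum. Such functions obey a standard inequality (Calinescu et al., 2011; Bian et al., 2017): for all $\mathbf x,\mathbf y\in\mathcal X$,
$$f(\mathbf x)-f(\mathbf y)\le f(\mathbf x\vee\mathbf y)-f(\mathbf y)\le\langle\nabla f(\mathbf y),\mathbf x\vee\mathbf y-\mathbf y\rangle\le\langle\nabla f(\mathbf y),\mathbf x\rangle. \tag{1}$$
The middle step holds because $\nabla f\le\nabla f(\mathbf y)$ on the segment from $\mathbf y$ to $\mathbf x\vee\mathbf y$. The last holds because $\nabla f(\mathbf y)\ge0$ and $\mathbf x\vee\mathbf y-\mathbf y\le\mathbf x$.

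To treat both cases as minimization, define the loss $\ell_t=f_t$ in the convex case and $\ell_t=-f_t$ in the DR-submodular case. The sequence of functions is arbitrary but fixed, except in Section 4.2. In round $t$ the learner plays $\mathbf x_t\in\mathcal K$ and may then sample gradients of $\ell_t$. Let $\mathbf x^*$ minimize $\sum_t\ell_t$ over $\mathcal K$. The *regret* and the *$(1-1/e)$-regret* are, respectively,
$$\sum_{t=1}^T\big[f_t(\mathbf x_t)-f_t(\mathbf x^*)\big]\qquad\text{and}\qquad\sum_{t=1}^T\big[(1-1/e)f_t(\mathbf x^*)-f_t(\mathbf x_t)\big].$$

Let $\mathcal F_t$ be the $\sigma$-field of everything determined before the gradient queries of round $t$. We work under the assumptions of Chen et al. (2018a).

**Assumption 1.** $\mathcal K$ is compact and convex. Its diameter is $D$, and $R=\max_{\mathbf x\in\mathcal K}\|\mathbf x\|$.

**Assumption 2.** Every $f_t$ is $L$-smooth, that is, $\nabla f_t$ is $L$-Lipschitz.

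**Assumption 3.** Given $\mathcal F_t$, a sample $\tilde\nabla\ell_t(\mathbf x)$ at an $\mathcal F_t$-measurable point $\mathbf x$ has mean $\nabla\ell_t(\mathbf x)$ and mean squared error at most $\sigma^2$.

## 4. Main Results

### 4.1. Adversarial Online Setting

Algorithm 1 is the algorithm of Chen et al. (2018a), written in terms of losses. We call the initial point $\mathbf x_0$ to distinguish it from the first play.

> **Algorithm 1: Meta-Frank-Wolfe**
>
> **Input:** online linear minimization oracles $\mathcal E^{(1)},\dots,\mathcal E^{(K)}$ over $\mathcal K$, an initial point $\mathbf x_0$, and weights $\rho_k=2/(k+3)^{2/3}$.
>
> For $t=1,\dots,T$:
> 1. Set $\mathbf x_t^{(1)}=\mathbf x_0$ and $\mathbf d_t^{(0)}=0$.
> 2. For $k=1,\dots,K$, get $\mathbf v_t^{(k)}\in\mathcal K$ from $\mathcal E^{(k)}$ and compute $\mathbf x_t^{(k+1)}$ by the update below.
> 3. Play $\mathbf x_t=\mathbf x_t^{(K+1)}$.
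> 4. For $k=1,\dots,K$, set $\mathbf d_t^{(k)}=(1-\rho_k)\mathbf d_t^{(k-1)}+\rho_k\tilde\nabla\ell_t(\mathbf x_t^{(k)})$ and give the loss $\langle\mathbf d_t^{(k)},\cdot\rangle$ to $\mathcal E^{(k)}$.

In the convex case, $\mathbf x_0\in\mathcal K$ is arbitrary and
$$\mathbf x_t^{(k+1)}=\mathbf x_t^{(k)}+\tfrac1{k+3}\big(\mathbf v_t^{(k)}-\mathbf x_t^{(k)}\big),$$
so all iterates lie in $\mathcal K$. In the DR-submodular case, $\mathbf x_0=0$ and
$$\mathbf x_t^{(k+1)}=\mathbf x_t^{(k)}+\tfrac1K\mathbf v_t^{(k)},$$
so all iterates lie in $\mathcal X$ and the last lies in $\mathcal K$. We do not require $0\in\mathcal K$.

We say that the oracles have regret at most $\mathcal R_T^{\mathcal E}\ge0$ if, for each $k$,
$$\mathbb E\Big[\max_{\mathbf x\in\mathcal K}\sum_{t=1}^T\langle\mathbf d_t^{(k)},\mathbf v_t^{(k)}-\mathbf x\rangle\Big]\le\mathcal R_T^{\mathcal E}. \tag{2}$$

**Theorem 1** (Proof in Appendices A and B). *Let Assumptions 1–3 and (2) hold, and put $G=\max_t\|\nabla f_t(\mathbf x_0)\|$. In the convex case, the expected regret of Algorithm 1 is at most*
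$$\frac{3TDC}{2K^{1/3}}+\frac{3TM}{K+3}+\mathcal R_T^{\mathcal E},$$
*where $C=\max\{4^{1/3}G,\frac35LD\}$ and $M=\max_t[f_t(\mathbf x_0)-f_t(\mathbf x^*)]$. In the DR-submodular case, its expected $(1-1/e)$-regret is at most*
$$\frac{3TDC}{2K^{1/3}}+\mathcal R_T^{\mathcal E},$$
*where $C=\max\{4^{1/3}G,\frac{12}5LR\}$.*

The corresponding bounds of Chen et al. (2018a) are
$$\frac{4TDQ^{1/2}}{K^{1/3}}+\frac{4T}K\Big(M+\frac{LD^2}3\log(K+1)\Big)+\frac43\mathcal R_T^{\mathcal E},\qquad Q=\max\{4^{2/3}G^2,\ 4\sigma^2+\tfrac32L^2D^2\}, \tag{3}$$
$$\frac{3TDQ^{1/2}}{2K^{1/3}}+\frac{LD^2T}{2K}+\mathcal R_T^{\mathcal E},\qquad Q=\max\{4^{2/3}G^2,\ 4\sigma^2+6L^2R^2\}. \tag{4}$$
Since $(3/5)^2\le3/2$ and $(12/5)^2\le6$, we have $C\le Q^{1/2}$ in both cases. Also $M\ge0$, by the choice of $\mathbf x^*$. Theorem 1 therefore implies (3) and (4).

In particular, $K=\lceil T^{3/2}\rceil$ gives $O(\sqrt T)$ in both cases whenever $\mathcal R_T^{\mathcal E}=O(\sqrt T)$. The usual projection-free oracle is Follow the Perturbed Leader (Kalai & Vempala, 2005). Our proof never uses $\sigma$, although the attainable value of $\mathcal R_T^{\mathcal E}$ depends on it.

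**Remark.** Suppose the averaging is switched off, so that $\rho_k=1$. In Appendix B, Lemma 1 is then replaced by Assumption 2 itself, which bounds the gradient error on the $k$-th segment by $LD/(k+3)$ or $LR/K$. The first term of each bound in Theorem 1 becomes $TLD^2\log(K+1)/K$ or $TLRD/K$, respectively. The latter recovers the $O(\sqrt T)$ guarantee with $K=\lceil\sqrt T\rceil$ of Pedramfar et al. (2024).

### 4.2. Adaptive Online Setting

The constants in (3) and (4) refer to a given sequence of functions. If the functions react to the learner, then $\mathbf x^*$ can be correlated with the noise, and one step of our proof needs an extra estimate. The following supplement is not used in the proof of Theorem 1.

**Theorem 2** (Proof in Appendix C). *Let Assumptions 1–3 and (2) hold, and allow $f_t$ to be random and $\mathcal F_t$-measurable. Suppose that the sampling errors within a round are uncorrelated given $\mathcal F_t$, as they are for fresh samples. Then the expected regret bounds (3) and (4) hold, with $G$ and $M$ replaced by deterministic upper bounds.*

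## Appendix A. Averaging Lemma

The following deterministic lemma is our only use of the smoothness constant.

**Lemma 1.** *Let $\ell$ be $L$-smooth on a convex set containing $\mathbf x^{(1)},\dots,\mathbf x^{(K+1)}$. Suppose that*
$$\|\nabla\ell(\mathbf x^{(1)})\|\le\frac C{4^{1/3}}\qquad\text{and}\qquad L\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\le\frac{5C}{3(k+3)}\quad(1\le k\le K).$$
*Define $\mathbf m^{(0)}=0$ and $\mathbf m^{(k)}=(1-\rho_k)\mathbf m^{(k-1)}+\rho_k\nabla\ell(\mathbf x^{(k)})$. Then for $1\le k\le K$ and every $\mathbf y$ on the segment from $\mathbf x^{(k)}$ to $\mathbf x^{(k+1)}$,*
$$\|\nabla\ell(\mathbf y)-\mathbf m^{(k)}\|\le C(k+4)^{-1/3}.$$

*Proof.* We use induction on $k$. Put $u=(k+3)^{-1/3}$, so that $\rho_k=2u^2<1$. We have $\|\nabla\ell(\mathbf x^{(k)})-\mathbf m^{(k-1)}\|\le Cu$, by hypothesis if $k=1$ and by induction otherwise. Now
$$\nabla\ell(\mathbf y)-\mathbf m^{(k)}=(1-\rho_k)\big[\nabla\ell(\mathbf x^{(k)})-\mathbf m^{(k-1)}\big]+\big[\nabla\ell(\mathbf y)-\nabla\ell(\mathbf x^{(k)})\big].$$
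By the triangle inequality, the norm of this vector is at most
$$(1-2u^2)Cu+\tfrac53Cu^3=Cu\big(1-\tfrac13u^2\big)\le Cu(1+u^3)^{-1/3}=C(k+4)^{-1/3},$$
where we used $(1+u^3)^{-1/3}\ge1-u^3/3\ge1-u^2/3$. ∎

## Appendix B. Proof of Theorem 1: Convex and DR-Submodular Cases

Fix a round $t$, and omit its index until we sum over rounds.

**The mean feedback.** All $\mathbf v^{(k)}$ and $\mathbf x^{(k)}$ are $\mathcal F_t$-measurable. By unbiasedness, the vectors
$$\mathbf m^{(k)}=\mathbb E[\mathbf d^{(k)}\mid\mathcal F_t]$$
therefore satisfy the recursion of Lemma 1. The $k$-th step has length at most $D/(k+3)$ in the convex case, and at most $R/K\le4R/(k+3)$ in the DR-submodular case. So the lemma applies with the constant $C$ of Theorem 1.

**The path.** We define a path $\mathbf y(s)$ and a weight $w(s)$ on $[0,K]$. For $s\in[k-1,k]$, let
$$\begin{aligned}
\text{convex:}\quad&\mathbf y(s)=\mathbf v^{(k)}+\frac{k+2}{s+3}\big(\mathbf x^{(k)}-\mathbf v^{(k)}\big),&& w(s)=\frac{s+3}{K+3};\\
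\text{DR-submodular:}\quad&\mathbf y(s)=\mathbf x^{(k)}+\frac{s-k+1}K\,\mathbf v^{(k)},&& w(s)=e^{s/K-1}.
\end{aligned}$$
In both cases $\mathbf y$ traverses the segment from $\mathbf x^{(k)}$ to $\mathbf x^{(k+1)}$, and we have $w(K)=1$ and $0\le w'\le1/K$.

Write $h(s)=\ell(\mathbf y(s))-\ell(\mathbf x^*)$ and $\mathbf g(s)=\nabla\ell(\mathbf y(s))$. On $(k-1,k)$,
$$\begin{aligned}
\text{convex:}\quad&w\mathbf y'=w'\cdot(\mathbf v^{(k)}-\mathbf y),&& h\le\langle\mathbf g,\mathbf y-\mathbf x^*\rangle\quad\text{by convexity};\\
\text{DR-submodular:}\quad&w\mathbf y'=w'\cdot\mathbf v^{(k)},&& h\le\langle\mathbf g,-\mathbf x^*\rangle\quad\text{by (1)}.
\end{aligned}$$
Either line gives
$$(wh)'=w'h+\langle\mathbf g,w\mathbf y'\rangle\le w'\langle\mathbf g,\mathbf v^{(k)}-\mathbf x^*\rangle\le w'\langle\mathbf m^{(k)},\mathbf v^{(k)}-\mathbf x^*\rangle+CD\,w's^{-1/3}.$$
The last step uses Lemma 1, $\|\mathbf v^{(k)}-\mathbf x^*\|\le D$, and $s\le k+4$.

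The function $wh$ is continuous and piecewise continuously differentiable, so we may integrate over $[0,K]$. With $p_k=w(k)-w(k-1)$, this yields
$$\ell_t(\mathbf x_t)-\ell_t(\mathbf x^*)\le w(0)\big[\ell_t(\mathbf x_0)-\ell_t(\mathbf x^*)\big]+\sum_{k=1}^Kp_k\langle\mathbf m_t^{(k)},\mathbf v_t^{(k)}-\mathbf x^*\rangle+CDI, \tag{5}$$
where
$$I=\int_0^Kw'(s)s^{-1/3}\,ds\le\frac1K\int_0^Ks^{-1/3}\,ds=\frac3{2K^{1/3}}.$$

**The sum over rounds.** Since $\mathbf v_t^{(k)}-\mathbf x^*$ is bounded and $\mathcal F_t$-measurable,
$$\mathbb E\langle\mathbf m_t^{(k)},\mathbf v_t^{(k)}-\mathbf x^*\rangle=\mathbb E\langle\mathbf d_t^{(k)},\mathbf v_t^{(k)}-\mathbf x^*\rangle. \tag{6}$$
The $p_k$ are nonnegative constants, the same in every round, with sum at most $1$. Summing (5) over $t$ and using (6) and (2) gives
$$\mathbb E\sum_{t=1}^T\big[\ell_t(\mathbf x_t)-\ell_t(\mathbf x^*)\big]\le w(0)\sum_{t=1}^T\big[\ell_t(\mathbf x_0)-\ell_t(\mathbf x^*)\big]+\mathcal R_T^{\mathcal E}+\frac{3TDC}{2K^{1/3}}.$$
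In the convex case, the first term on the right is at most $3TM/(K+3)$. In the DR-submodular case, it is at most $e^{-1}\sum_tf_t(\mathbf x^*)$, because $f_t(0)\ge0$. Moving this quantity to the left side produces the $(1-1/e)$-regret. ∎

## Appendix C. Proof of Theorem 2

Inequality (5) holds almost surely for all comparators at once, so only (6) has to be replaced.

Let $V_k=\mathbb E\|\mathbf d_t^{(k)}-\mathbf m_t^{(k)}\|^2$, so that $V_0=0$, and define $\rho_0=2/3^{2/3}$. From $1/\rho_k-1/\rho_{k-1}\le1$ we get $(1-\rho_k)\rho_{k-1}\le\rho_k$. Since the sampling errors are uncorrelated, induction gives
$$V_k\le(1-\rho_k)^2V_{k-1}+\rho_k^2\sigma^2\le\big[(1-\rho_k)\rho_k+\rho_k^2\big]\sigma^2=\rho_k\sigma^2.$$
By Cauchy–Schwarz, the two sides of (6) differ by at most $\sqrt2\,\sigma Dk^{-1/3}$. As $\sum_kp_kk^{-1/3}\le I$, the bounds of Theorem 1 hold with their first term replaced by $TD(C+\sqrt2\sigma)I$. Moreover,
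$$C+\sqrt2\,\sigma\le(1+1/\sqrt2)\,Q^{1/2}\le\tfrac{12}7Q^{1/2}.$$

In the convex case, (3) follows from $\frac{12}7\cdot\frac32\le4$. In the DR-submodular case, we use $j+\frac23\ge\frac56(j+1)$ for $j\ge1$ to obtain
$$K^{1/3}I=\int_0^1e^{r-1}r^{-1/3}\,dr=\frac1e\sum_{j\ge0}\frac1{j!\,(j+2/3)}\le\frac1e\Big(\frac32+\frac65(e-2)\Big)<\frac78 .$$
Then (4) follows from $\frac{12}7\cdot\frac78=\frac32$. ∎
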